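# On the Outer Loop of the Extended Iterative Proportional Scaling Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Luo solve a feasible posynomial system with $n$ variables and $m$ monomials by $O(|\log u|+\log(1/\epsilon))$ exact calls of iterative proportional scaling. Here $1/u$ is the sum of the monomials at the solution and $\epsilon$ is the precision. We show that $O(n\log m+\log\kappa+\log\log(1/\epsilon))$ of the same calls suffice for relative precision $\epsilon$, where $\kappa$ depends only on the exponents. For integer exponents bounded by $d$ the bound is $O(n\log(md)+\log\log(1/\epsilon))$. The method lists the vertices of a polyhedron. For integer exponents and a rational right-hand side, a polynomial-time substitute for the list costs $O(n^3\log(2nd))$ further calls. We prove a matching lower bound for deterministic methods that learn about the weights only through the calls, when $m=nd$, $d\ge n^2$ is large, and $d^{3n}\le 1/\epsilon\le 2^{2^d}$.

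## 1. Introduction

A *posynomial* is a sum of terms $\pi_jx^{A_j}=\pi_jx_1^{a_{1j}}\cdots x_n^{a_{nj}}$ with positive weights and real exponents. Equilibria of reversible self-assembly systems and of detailed balanced reaction networks are the positive solutions of systems

$$Ap=c,\qquad p_j=\pi_jx^{A_j},\quad j=1,\dots,m. \tag{1.1}$$

Throughout, $A=(a_{sj})$ is a real $n$ by $m$ matrix of rank $n$, $c\neq0$, and the linear system $Ap=c$ has a positive solution. By Birch's theorem (see [8, Proposition B.1]), (1.1) then has exactly one positive solution for each $\pi$. We write $p^*$ for its vector of monomials and put $u=1/\sum_jp_j^*$.

With one more unknown $z$ and a parameter $v>0$, we obtain the likelihood equations of a log-linear model:

$$S_v:\qquad Aq=vc,\quad \sum_jq_j=1,\qquad q_j=z\,\pi_jx^{A_j}. \tag{1.2}$$

Row operations and one redundant row bring $S_v$ into the form required by the *iterative proportional scaling* algorithm.

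**Theorem 1.1 (Darroch and Ratcliff [6]).** *Let $B\ge0$ have unit column sums, let $b>0$ have sum one, and suppose that $Bq=b$ has a positive solution. Started at $q=\pi$, the iteration $q_j\leftarrow q_j\prod_s\big(b_s/(Bq)_s\big)^{B_{sj}}$ converges to the solution of $Bq=b$ of the form $q_j=\pi_jx^{B_j}$.*

By a *call* we mean the exact solution of one system (1.2). Huang and Luo [11] proved that $z/v$ decreases with $v$ and equals one at $v=u$. Bisection then finds $u$ with $O(|\log u|+\log(1/\epsilon))$ calls.

We remove the first term and replace the second by its logarithm, at an additive cost that depends on $A$ alone. We say that $\hat u$ has *precision* $\epsilon\in(0,1/4]$ if $|u/\hat u-1|\le\epsilon$. Let $\kappa\ge2$ be a known upper bound on the imbalance of $A$, which is defined in Sect. 2. If $A$ has integer entries of absolute value at most $d$, one may take $\kappa=(n+1)!\,d^n$.

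**Theorem 1.2.** *From $A$, $c$ and the values $z$ returned for the systems $S_v$, one can find $u$ with precision $\epsilon$ in either of the following numbers of calls:*

*(a) $O\big(\log(2+\min\{|\log u|,\log\kappa\})+\log(1/\epsilon)\big)$;*

*(b) $O\big(n\log m+\log\kappa+\log\log(1/\epsilon)\big)$.*

*Within bound (b) one also finds $\hat p>0$ with $A\hat p=c$ and $\|\hat p-p^*\|_1\le\epsilon\|p^*\|_1$. The implied constants are absolute.*

*Both methods solve two linear programs, and (b) also lists the vertices of $\{p\ge0:Ap=c\}$. If $A$ has integer entries bounded by $d$ and $c$ is rational, the list can be replaced by a polynomial-time computation and $O(n^3\log(2nd))$ further calls.*

Bound (b) is global, and it is uniform in $\pi$ and $c$. If absolute precision is wanted for $u$ or $1/u$, it grows by only $O(\log(2+|\log u|))$.

For lower bounds the access to $\pi$ must be limited, since otherwise no call is needed. A *strategy* is a deterministic procedure that knows $A$, $c$ and $\epsilon$ and may compute without limit. It learns about $\pi$ only from the solutions $(x,z)$ of systems $S_v$ of its choice. The search in [11] and ours are strategies.

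**Theorem 1.3.** *Consider strategies that find $u$ with precision $\epsilon$.*

*(a) For every $U\ge1$, each strategy needs at least $\log_5(U/(3\epsilon))-1$ calls on some system with $n=1$ and $|\log u|\le U$.*

*(b) Let $d\ge\max\{d_0,n^2\}$, where $d_0$ is an absolute constant, and let $d^{3n}\le1/\epsilon\le2^{2^d}$. Each strategy needs $\Omega(n\log d+\log\log(1/\epsilon))$ calls on some system with at most $n$ variables, at most $nd$ monomials, and exponents in $\{0,\dots,d\}$.*

Thus Theorem 1.2(a) has the best order possible in terms of $u$ and $\epsilon$ alone, and Theorem 1.2(b) has the best order possible in the stated range.

Two-level schemes related to [11] are used for log-linear models without the overall effect, by Klimova and Rudas [12] and, with a Newton adjustment, by Forcina [9]. For a regularized problem, Barnfield et al. [1] treat the total mass as an unknown of a Newton method. They prove a global $O(\log(1/\epsilon))$ bound with data-dependent constants, and faster local convergence. We know of no earlier doubly logarithmic bound for the outer loop that is uniform in $\pi$ and $c$, and of no earlier lower bound for it.

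There are also methods that avoid the systems $S_v$, such as single-loop scaling [5] and interior-point methods [4]. Our theorems count calls, as [11] does, and make no claim about running time relative to those methods.

Sect. 2 describes the curve traced by the solutions of $S_v$. Sect. 3 shows that its near-singularities can be located without knowing $\pi$, and Sect. 4 turns this into an algorithm. Sect. 5 shows what changes if a constant monomial may be added to $S_v$. The lower bounds are in Sect. 6, and two technical proofs are in Appendix A.

## 2. Geometric Perspective and Motivation from Chemical Equilibria

Let $P=\{p\ge0:Ap=c\}$, and call $\mathbf 1^Tp$ the *mass* of $p$. Two linear programs give the infimum $\alpha>0$ and the supremum $\beta\le\infty$ of the mass on $P$. If $\alpha=\beta$, then $u=1/\alpha$ and one call gives $p^*$. So we assume $\alpha<\beta$, which means that $\mathbf 1$ is not in the row space of $A$.

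For $\zeta\in\mathbb R$, let $p(\zeta)$ solve (1.1) with weights $e^\zeta\pi$, and let $T(\zeta)$ be its mass. The matrix $A\operatorname{diag}(p)A^T$ is positive definite, so $p(\zeta)$ is smooth by the implicit function theorem. We seek $T^*=T(0)=1/u$.

The system $S_v$ has a positive solution exactly when $1/v\in(\alpha,\beta)$, and then $q=v\,p(\zeta)$ with $e^\zeta=z/v$. Proposition 3.1 shows that $T'>0$. Hence a call with $v=1/T$ evaluates the increasing inverse function $\zeta(T)$, whose zero is $T^*$.

To *test* a number is to compare it with $T^*$. This takes one call, or none if the number is outside $(\alpha,\beta)$. A *bracket* is a closed interval known to contain $T^*$.

Let $\mathcal V$ be the set of masses of the vertices of $P$. It has at most $\binom mn$ elements and does not depend on $\pi$.

A *circuit* is a nonzero vector $h\in\ker A$ of minimal support. Every $f\in\ker A$ is a sum of at most $m$ circuits that *conform* to $f$, meaning that $h_j\ne0$ implies $h_jf_j>0$ [15]. The *imbalance* of $A$ is the least number $\kappa$ such that every circuit satisfies

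$$\|h\|_1\le\kappa|h_j|\ \text{ if }h_j\ne0,\qquad \|h\|_1\le\kappa|\mathbf 1^Th|\ \text{ if }\mathbf 1^Th\ne0. \tag{2.1}$$

This is a variant of the circuit imbalance of linear programming [7]. For integer $A$, Cramer's rule makes each circuit proportional to an integer vector with at most $n+1$ nonzero entries, each bounded by $n!\,d^n$. This gives the value of $\kappa$ quoted in Sect. 1.

*Example 1.* For a monomer and its dimer, $A=(1\ \ 2)$ and $c=1$. Then $p_1=2T-1$ and $p_2=1-T$, so

$$\zeta(T)=2\log(2T-1)-\log(1-T)+\log(\pi_2/\pi_1^2).$$

The singularities are the vertex masses $1/2$ and $1$, and the weights can put $T^*$ arbitrarily close to either.

With $n$ independent substances, the vertex masses are the sums $\sum_s\theta_sc_s$ with $\theta_s\in\{1/2,1\}$. If each substance is almost entirely monomer or almost entirely dimer, the mass hardly responds to $\zeta$. The function $\zeta(T)$ is then almost vertical at $T^*$, like a titration curve at an equivalence point. This is why local convergence of the secant method does not by itself give a uniform bound.

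## 3. Geometric Property

The first proposition sharpens the monotonicity proved in [11].

**Proposition 3.1.** *Let $r_j=d\log p_j/d\zeta$. Then $|r_j|\le\kappa$, $\ 0<T'\le T$, and $|T''|\le\kappa T'$. Moreover,*

$$(\mathbf 1^Th)^2\le T'\sum_j h_j^2/p_j\qquad\text{for all }h\in\ker A. \tag{3.1}$$

*Proof.* The vector $r-\mathbf 1$ lies in the row space of $A$, so $r\ne0$. The vector $p'=(p_jr_j)$ lies in $\ker A$, so it is orthogonal to $r-\mathbf 1$ and to $r'$. Hence

$$T'=\sum_jp_jr_j=\sum_jp_jr_j^2>0,\qquad T''=\sum_jp_jr_j^3+2\sum_jp_jr_jr_j'=\sum_jp_jr_j^3.$$

The Cauchy–Schwarz inequality gives $(T')^2\le TT'$. It also gives (3.1), because $\mathbf 1^Th=r^Th$.

If $r_j\neq0$, choose a circuit $h$ that conforms to $p'$ and has $h_j\neq0$. All products $h_ir_i$ are nonnegative, so

$$|h_j||r_j|\le h^Tr=\mathbf 1^Th\le\kappa|h_j|.$$

Thus $|r_j|\le\kappa$, and the bound on $T''$ follows. □

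The next proposition is the main geometric fact. Whatever the weights are, $\zeta(T)$ can be steep only near a vertex mass.

**Proposition 3.2.** *For every $\zeta$ we have $\operatorname{dist}(T,\mathcal V)\le m^2\kappa\,T'$. Consequently, for $T\in(\alpha,\beta)\setminus\mathcal V$,*

$$\frac{|\zeta''(T)|}{\zeta'(T)}\le\frac{m^2\kappa^2}{\operatorname{dist}(T,\mathcal V)}. \tag{3.2}$$

*Proof.* Put $p=p(\zeta)$. Let $\bar p$ be a vertex of $P$ that minimizes $\sum_j\bar p_j/p_j$. Since $p\in P$, the minimum is at most $m$. Hence $0\le\bar p_j\le mp_j$, and so $|p_j-\bar p_j|\le mp_j$.

Write $p-\bar p$ as a sum of at most $m$ conforming circuits $h$. Each has $|h_j|\le mp_j$. If $\mathbf 1^Th\neq0$, then (3.1) and (2.1) give

$$(\mathbf 1^Th)^2\le T'm\|h\|_1\le T'm\kappa|\mathbf 1^Th|.$$

So $|\mathbf 1^Th|\le m\kappa T'$ in all cases. Summing yields $|T-\mathbf 1^T\bar p|\le m^2\kappa T'$. Finally, $|\zeta''|/\zeta'=|T''|/(T')^2\le\kappa/T'$. □

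**Proposition 3.3.** *(i) If $T^*>4\kappa\alpha$ and $z$ is returned for $v=1/(4\kappa\alpha)$, then $1/(2z)\le T^*\le1/z$.*

*(ii) For every $\zeta$ we have $\|p(\zeta)-p^*\|_1\le\kappa|T(\zeta)-T^*|$.*

*Proof.* (i) Let $\bar p$ be a vertex and let $p^0\in P$ have mass $\alpha$. Decompose $\bar p-p^0$ into conforming circuits. Each has a negative entry, since otherwise its support would lie in that of $\bar p$, where the columns of $A$ are independent. By (2.1), the norm of each circuit is at most $\kappa$ times that of its negative part. The negative parts sum to at most $p^0$. Hence $\bar p$ has mass at most $(1+\kappa)\alpha\le2\kappa\alpha$.

Now write $p(\zeta)$ as a convex combination of vertices plus a vector $h\ge0$ in $\ker A$. Since $h\le p(\zeta)$, (3.1) gives

$$T'\ge\mathbf 1^Th\ge T-2\kappa\alpha.$$

Therefore $(T-2\kappa\alpha)e^{-\zeta}$ is nondecreasing, while $Te^{-\zeta}$ is nonincreasing by Proposition 3.1. At $T=4\kappa\alpha$ these functions equal $1/(2z)$ and $1/z$. Comparing with their values at $\zeta=0$ proves (i).

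(ii) Decompose $p(\zeta)-p^*$ into conforming circuits. Each satisfies

$$0<h^T(\log p(\zeta)-\log p^*)=\zeta\,\mathbf 1^Th.$$

So the numbers $\mathbf 1^Th$ are nonzero and have a common sign. Summing the second inequality of (2.1) proves (ii). □

## 4. The Algorithm

The last stage of the search is a secant iteration.

**Proposition 4.1.** *Suppose that a bracket of length $w_0$ lies in the domain of $\zeta$, and that $|\zeta''|\le\zeta'/\ell$ on it for a known $\ell>0$. Then $O(\log(2+w_0/\ell)+\log\log(1/\epsilon))$ calls give a bracket of length at most $\epsilon\ell$.*

*Proof.* Bisect until the length $w$ is at most $\ell/2$. Evaluate $\zeta$ at both ends, and let $t$ be the zero of the linear interpolant. The interpolation error at $T^*$ is at most $w^2\max|\zeta''|/8$, and the slope of the interpolant is at least $\min\zeta'$. Also $\max\zeta'\le e^{w/\ell}\min\zeta'$. Hence $|t-T^*|\le w^2/(2\ell)$.

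Intersecting the bracket with $[t-w^2/(2\ell),\,t+w^2/(2\ell)]$ replaces $w/\ell$ by at most its square. Repeat this $\lceil\log_2\log_2(1/\epsilon)\rceil$ times. □

The algorithm is as follows. It keeps the bracket inside $[\alpha,\beta]$, and it stops if a test hits $T^*$.

1. Test $4\kappa\alpha$. If $T^*$ is larger, take the bracket of Proposition 3.3(i). Otherwise bisect $[\alpha,4\kappa\alpha]$ at geometric means until the ratio of the ends is at most $2$.
2. Locate $T^*$ in the sorted list $\mathcal V$ by binary search. The resulting bracket $[T_-,T_+]$ has no vertex mass in its interior.
3. Put $w=(T_+-T_-)/2$ and test the midpoint. Suppose that $T^*$ is in the lower half; the other case is symmetric. Locate $T^*$ by binary search among the points $T_-+2^{-i}w$, where $0\le i\le K=\lceil\log_2(1/\epsilon)\rceil$. If $T^*\le T_-+2^{-K}w$, go to step 5. Otherwise the bracket has the form $[T_-+\delta,T_-+2\delta]$ with $2\delta\le w$.
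4. Apply Proposition 4.1 with $\ell=\delta/(m^2\kappa^2)$.
5. Return the reciprocal of the midpoint of the bracket.

Searching over exponents before starting a quadratically convergent method is a known device; see Ye [16]. Proposition 3.2 tells us from which point the exponent has to be measured.

*Proof of Theorem 1.2.* After step 1 we have $T_+\le2T_-$, so $w\le T^*$. If step 4 is skipped, the final bracket has length at most $\epsilon w$. Otherwise every point of the bracket entering step 4 is at distance at least $\delta$ from $\mathcal V$. By (3.2), Proposition 4.1 applies, and the final length is at most $\epsilon\ell\le\epsilon w$. In both cases the output has precision $\epsilon$.

Up to constant factors, the first four steps use the following numbers of calls:

$$\log\log(4\kappa),\qquad n\log m,\qquad\log\log(1/\epsilon),\qquad\log(m\kappa)+\log\log(1/\epsilon).$$

This proves (b). To obtain $\hat p$, run the algorithm with precision $\epsilon/\kappa$, make one more call at the returned value $v$, and put $\hat p=q/v$. Proposition 3.3(ii) bounds the error.

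For (a), there is a second way to reach a bracket of ratio $2$. Test $2^{2^i}$ and $2^{-2^i}$ for $i=0,1,\dots$ until they enclose $T^*$, as in unbounded search [2], and then bisect at geometric means. This takes $O(\log(2+|\log u|))$ calls. Alternate its tests with those of step 1 until one of the two finishes, and conclude with $\lceil\log_2(1/\epsilon)\rceil$ ordinary bisections.

The polynomial-time replacement for step 2 is Proposition A.1. □

## 5. Reduction by a Constant Monomial

Appending a zero column with weight $\pi_0$ does not change the solution of (1.1), but it does change the systems $S_v$. A call to the enlarged system solves

$$\tilde T(\zeta):=T(\zeta)+\pi_0e^\zeta=1/v,$$

and $\tilde T$ has range $(\alpha,\infty)$. Such calls are outside the scope of Theorem 1.3. They make steps 2 and 3 unnecessary.

**Proposition 5.1.** *With enlarged systems allowed, $O(\log\kappa+\log\log(1/\epsilon))$ calls give $\hat p$ with $A\hat p=c$ and $|\log(\hat p_j/p_j^*)|\le\epsilon$ for all $j$. In every call the original monomials carry probability at least $1/8$.*

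*Proof.* Step 1 gives $a$ with $a\le T^*\le2a$. Take $\pi_0=2a$, so that $[3a,4a]$ is a bracket for $\tilde T(0)$. Since $T$ is increasing,

$$|\tilde T(\zeta)-\tilde T(0)|\ge2a|e^\zeta-1|.$$

On the bracket this gives $e^\zeta\ge1/2$, and hence $\tilde T'\ge a$. From $T'\le T$ we also get $T(\zeta)\ge a/2\ge\tilde T/8$.

Since $|\tilde T''|\le\kappa\tilde T'$, Proposition 4.1 applies to the inverse of $\tilde T$ with $\ell=a/\kappa$. A call in the final bracket has $|e^\zeta-1|\le\epsilon/(2\kappa)$, so $|\zeta|\le\epsilon/\kappa$. Now use $|r_j|\le\kappa$. □

A very heavy constant monomial removes the search altogether. This is the classical Poisson limit of the multinomial distribution.

**Proposition 5.2.** *Given a point $p^0\in P$, one call to an enlarged system solves (1.1) exactly for weights $\theta\pi$ with some $\theta\in[1-\epsilon,1]$.*

*Proof.* The point $p^*$ minimizes $D(p)=\sum_j(p_j\log(p_j/\pi_j)-p_j+\pi_j)$ on $P$. The $j$-th term is at least $p_j-2\pi_j$, so $T^*\le D(p^0)+2\|\pi\|_1$. Put $M=(D(p^0)+2\|\pi\|_1)/\epsilon$, and take $\pi_0=M$ and $v=1/M$. Then $T(\zeta)=M(1-e^\zeta)$. Hence $\zeta<0$ and $1-e^\zeta\le T^*/M\le\epsilon$. □

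*Example 2.* The single call can be slow. Take $A=(1\ \ {-1})$, $\pi=(1,1)$ and $c=1$, whose solution has $x>3/2$. Apply Theorem 1.1 to the enlarged system with rows $(1\pm a_j)/2$. One iteration adds $\operatorname{artanh}(1/M)-\operatorname{artanh}\mu$ to $\log x$, where $\mu=(x-x^{-1})/(M+x+x^{-1})$. For $1\le x\le3/2$ we have $0\le\mu<1/M$. So, starting from $x=1$, the iteration needs $\Omega(M)=\Omega(1/\epsilon)$ steps just to leave this interval.

## 6. Lower Bounds

Put $Z(x)=\sum_j\pi_jx^{A_j}$. The system $S_v$ reads $zZ=1$ and $zx_s\partial_sZ=vc_s$ for all $s$. An answer $(x,z)$ therefore stays correct if we change the weights but preserve the value and gradient of $Z$ at $x$.

We use this to build resisting oracles in the sense of Nemirovski and Yudin [14]. After a prescribed number of calls, two systems will be consistent with all the answers. One output can serve both only if their masses satisfy

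$$|T_1^*-T_2^*|\le\epsilon(T_1^*+T_2^*). \tag{6.1}$$

A strategy that stops early is given dummy calls.

### 6.1. Hiding a Change of Weights

Fix integers $d\ge2$ and $\nu\ge1$, and let $Z(x)=\sum_{b=1}^d\pi_bx^b$ with all $\pi_b>0$. Let $x(\zeta)$ solve $e^\zeta xZ'(x)=1$. The corresponding mass is $\tau(\zeta)=Z/(xZ')\in[1/d,1]$.

Let $I\subseteq[1,d]$ be a nonempty interval of integers. We say that $Z$ has *type* $(I,R)$ if, for some $\xi>0$,

$$Z(\xi X)=\sum_{b\in I}X^b+\sum_{b=1}^de_bX^b,\qquad0<e_b\le e^{-3dR}.$$

**Proposition 6.1.** *Let $Z$ have type $(I,R)$, where $R$ is sufficiently large in terms of $d$ and $\nu$.*

*(i) If $|\zeta|\le R$, then $\tau(\zeta)$ is within $e^{-R}$ of $[1/\max I,\,1/\min I]$.*

*(ii) Let at most $\nu/2$ numbers $\zeta_i$ with $|\zeta_i|\ge R$ be given. Let $J\subseteq[\min I+\nu,\max I-\nu]$ be a nonempty interval of integers. Then some polynomial of type $(J,R/(10d^3))$ has the same value and derivative as $Z$ at every $x(\zeta_i)$.*

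The proof is in Appendix A. Below we put $R_i=R_0(10d^3)^{-i}$. The number $R_0$ is chosen last, so that all the $R_i$ in use are as large as we wish.

*Proof of Theorem 1.3(a).* Let $k\ge0$ satisfy $5^{-k-1}U>3\epsilon$. We show that $k$ calls do not suffice. Put $\nu=2k+2$. For a large integer $\omega$, put $d=\lfloor\omega e^U\rfloor$ and $c=\omega$, and use the posynomial $\omega Z$, so that $T=\omega\tau$.

For an interval $Y\subseteq[0,U]$, let $I(Y)$ be the set of integers $b$ with $\log(b/\omega)\in Y$. If $Z$ has type $(I(Y),R_i)$ and $|\zeta|\le R_i$, then $-\log T(\zeta)$ lies in $Y$ up to an arbitrarily small error, by (i).

Start with $Y=[0,U]$ and type $(I(Y),R_0)$. When the $i$-th call $v$ arrives, replace $Y$ by its second or fourth fifth, whichever is farther from $\log v$. Use (ii) to pass to type $(I(Y),R_i)$ while preserving all earlier answers. For large $\omega$ the condition on $J$ holds in each of the first $k+1$ steps. Answer the call for the new weights. The answer has $|\zeta|>R_i$, so the process can continue.

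After $k$ calls both choices of a fifth are still available. They give two consistent systems with $|\log u|\le U$ and $|\log(T_1^*/T_2^*)|>3\epsilon$. This violates (6.1). □

### 6.2. Dependence on the Exponents

**Proposition 6.2.** *Let $d\ge\max\{d_0,n^2\}$, $\epsilon\le d^{-3n}$ and $k=\lfloor\frac14\log_4d\rfloor$. Then $nk$ calls do not suffice for the systems with monomials $x_s^b$, $1\le s\le n$, $1\le b\le d$, and right-hand side $c_s=d^{-3(s-1)}$.*

*Proof.* Use the posynomial $\sum_sc_sZ_s(x_s)$, so that $T(\zeta)=\sum_sc_s\tau_s(\zeta)$. Put $\nu=2nk$. For large $d_0$ we have $d/4^k\ge d^{3/4}\ge4\nu+2$.

We treat $Z_1,\dots,Z_n$ in turn, applying Proposition 6.1(ii) to each of them $k+1$ times. Initially $Z_s$ has type $([1,d],R_{(s-1)(k+1)})$. After $i$ applications the following will hold:

- the current polynomial $Z_s$ has some type $(I,R_i)$;
- each $Z_l$ with $l<s$ has a type $(\{b_l\},R)$ with $R\ge R_i$;
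- every answer given so far has $|\zeta|>R_i$.

For an interval $J$ of integers, let $\mathcal T(J)$ be the set of numbers within $3c_sd^{-3}$ of

$$\sum_{l<s}c_l/b_l+c_s\,[1/\max J,\,1/\min J].$$

The later polynomials contribute at most $2c_sd^{-3}$ to $T$, and the errors in Proposition 6.1(i) total at most $c_sd^{-3}$. So, whenever $Z_s$ has type $(J,R_i)$, we have $T(\zeta)\in\mathcal T(J)$ for $|\zeta|\le R_i$. For disjoint $J$ and $J'$, the distance between $\mathcal T(J)$ and $\mathcal T(J')$ is at least $c_s(d^{-2}-6d^{-3})\ge c_sd^{-2}/2$.

Suppose that a call $v$ arrives. Since $|I|\ge4\nu+2$, the interval $[\min I+\nu,\max I-\nu]$ contains two disjoint intervals with at least $|I|/4$ elements each. One of them, $J$, has $1/v\notin\mathcal T(J)$. Pass to type $(J,R_{i+1})$ and answer the call. The answer has $|\zeta|>R_{i+1}$.

After $k$ such calls we still have $|I|\ge d/4^k$. Pass to a one-element interval $\{b_s\}$ and move on to $Z_{s+1}$. The three conditions are preserved.

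For $s=n$ we can finish with either of two different values of $b_n$. The two resulting masses are at most $2$, and they differ by at least $d^{1-3n}/2>4\epsilon$. This violates (6.1). □

### 6.3. Dependence on the Precision

Here we perturb by polynomials that vanish at the earlier answers, as in the classical bounds on the order of root-finding methods [3].

**Proposition 6.3.** *Let $k\ge1$, $N=2k+1$ and $\epsilon\le2^{-64^k}$. Then $k$ calls do not suffice for $A=(N\ \ N{+}1\ \cdots\ 2N)$ and $c=3N/2$.*

*Proof.* Start with all weights equal to $1/(N+1)$. We shall keep $Z'(1)=c$, so that the solution is $x=1$ and $T^*=Z(1)$. Put $\rho=1/(40N^4)$ and $\delta_l=2N\rho^{5^{l-1}}$. Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients of a polynomial.

We shall arrange that the $l$-th call has $|1/v-T^*|\ge\delta_l$ when it is answered. A call returns the point $x$ where $cZ/(xZ')=1/v$. The derivative of $cZ/(xZ')$ with respect to $\log x$ is $-c$ times the variance of the exponents divided by their squared mean, the exponents being weighted by the terms of $Z$. Its absolute value is at most $N/2$. So the $l$-th answer $x_l$ has $|\log x_l|\ge2\delta_l/N$, and $f_l=(x-x_l)/(1-x_l)$ satisfies

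$$\|f_l\|=\coth(|\log x_l|/2)\le1+N/\delta_l\le\rho^{-5^{l-1}}.$$

After $i\le k$ calls, put

$$W=x^N\prod_{l\le i}f_l^2,\qquad Q=W\cdot\big(1+W'(1)(1-x)\big).$$

Then $Q(1)=1$, $Q'(1)=0$, and $Q$ vanishes doubly at each $x_l$. Its exponents lie in $[N,2N]$. Since $\|W\|\ge1$ and $|W'(1)|\le2N\|W\|$,

$$\|Q\|\le5N\|W\|^2\le5N\rho^{1-5^i}.$$

Both polynomials $Z\pm\delta_{i+1}Q$ are consistent with all the answers, and their masses differ by $2\delta_{i+1}$. For the next call we use one whose mass is at least $\delta_{i+1}$ away from $1/v$.

Each step changes a weight by at most $10N^2\rho$. The $k+1\le N$ steps together change it by at most $1/(4N)\le1/(2N+2)$. So the weights stay positive and $T^*\le3/2$.

After $k$ calls the two masses differ by $4N\rho^{5^k}$. This exceeds $3\epsilon$, because $5^k\log_2(40N^4)<64^k$. Hence (6.1) fails. □

*Proof of Theorem 1.3(b).* Proposition 6.2 gives $\Omega(n\log d)$. Apply Proposition 6.3 with $k=\lfloor\frac16\log_2\log_2(1/\epsilon)\rfloor$. Then $1\le k\le d/6$, so the exponents and the number of monomials are at most $4k+2\le d$. This gives $\Omega(\log\log(1/\epsilon))$. The larger of the two bounds is at least half their sum. □

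## Appendix A.

We use simultaneous Diophantine approximation [13, Proposition 1.39]. Given $w\in\mathbb Q^n$ and a rational $\delta\in(0,1)$, one can find in polynomial time an integer $1\le N\le2^{n(n+1)/4}\delta^{-n}$ and a vector $y\in\mathbb Z^n$ with $\|Nw-y\|_\infty\le\delta$. Applying it repeatedly to a residual is the idea of Frank and Tardos [10].

**Proposition A.1.** *Let $A$ have integer entries bounded by $d$, and let $c$ be rational. A bracket can be shrunk to one with no vertex mass in its interior by $O(n^3\log(2nd))$ tests. The test points are computed in time polynomial in the encoding length of $A$ and $c$.*

*Proof.* Every vertex mass is $\eta^Tc$, where $\eta=A_B^{-T}\mathbf 1$ for a nonsingular $n$ by $n$ submatrix $A_B$. Put $H=n\cdot n!\,d^n$. By Cramer's rule, $\|\eta\|_1\le H$ and the entries of $\eta$ have a common denominator at most $H$.

We maintain a number $V$ and a vector $\bar c$ such that $\eta^Tc=V+\eta^T\bar c$ for each such $\eta$ with $\eta^Tc$ in the interior of the bracket. Initially $V=0$ and $\bar c=c$. If $\bar c=0$, we test $V$ and are done.

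Otherwise approximate $w=\bar c/\|\bar c\|_\infty$ with $\delta=1/(8H^3)$. Put $\lambda=\|\bar c\|_\infty/N$ and $\bar c'=\bar c-\lambda y$. Then $|\eta^T\bar c|\le HN\lambda$ and $|\eta^T\bar c'|\le\lambda/(8H^2)$. The support of $\bar c'$ is smaller than that of $\bar c$, since $y_s=Nw_s$ whenever $w_s\in\{0,\pm1\}$.

Test the ends of $[V-HN\lambda,\,V+HN\lambda]$. If $T^*$ lies outside this interval, we are done. Otherwise bisect it down to length at most $\lambda/(4H^2)$. For every remaining $\eta$, the number

$$\eta^Ty=(\eta^Tc-V-\eta^T\bar c')/\lambda$$

lies in a known interval of length at most $1/(2H^2)$. Such an interval contains at most one fraction $f$ with denominator at most $H$, and continued fractions find it. If there is none, we are done. Otherwise replace $V$ by $V+\lambda f$ and $\bar c$ by $\bar c'$.

There are at most $n$ rounds, each with $O(\log(8H^3N))=O(n^2\log(2nd))$ tests. A round multiplies the common denominator of $V$ and $\bar c$ by at most $NH$. It does not increase $\|\bar c\|_\infty$, and it changes $V$ by at most $2H\|\bar c\|_\infty$. So all numbers have polynomial length. □

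*Proof of Proposition 6.1.* Rescaling $x$, we may assume $\xi=1$. As a function of $\log x$, the quantity $\log(xZ')$ has derivative in $[1,d]$. Its value at $x=1$ lies in $[0,\log(2d^2)]\subseteq[0,R/2]$, and its value at $x(\zeta)$ is $-\zeta$. Therefore

$$|\zeta|\le R\ \Rightarrow\ |\log x(\zeta)|\le2R,\qquad|\zeta|\ge R\ \Rightarrow\ |\log x(\zeta)|\ge R/(2d).$$

(i) For $|\log x|\le2R$, each term $e_bx^b$ is at most $e^{-dR}$ times any term $x^{b'}$ with $b'\in I$. So the mean exponent $xZ'/Z$ is within $d^2e^{-dR}\le e^{-R}$ of $[\min I,\max I]$. Taking reciprocals does not increase distances in $[1,\infty)$.

(ii) Put $\theta=e^{-R/(2d)}\le1/2$, and list each distinct point $x(\zeta_i)$ twice. This gives at most $\nu$ nodes. Each is either *small*, at most $\theta$, or *large*, at least $1/\theta$. Below, implied constants depend only on $d$ and $\nu$.

We claim that for every integer $t\in[\nu,d]$ there is a polynomial $L_t$ of degree less than $\nu$, with coefficients $O(\theta)$, that interpolates $x^t$ at the small nodes and $0$ at the large nodes, with multiplicities.

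Let $W=\prod(1-x/x_i)$, the product being over the large nodes. On $[0,\theta]$ the derivatives of $1/W$ of order less than $\nu$ are $O(1)$. Since $t\ge\nu$, Leibniz's rule shows that those of $x^t/W$ are $O(\theta)$. By the mean value theorem for divided differences, the divided differences of $x^t/W$ at the small nodes are also $O(\theta)$, however close together the nodes are. By Newton's formula, the Hermite interpolant of $x^t/W$ at the small nodes has coefficients $O(\theta)$. (It is zero if there are no small nodes.) Its product with $W$ is the required $L_t$.

Let $\bar L_t$ be the corresponding polynomial for the reciprocals of the nodes. For $b\in J$ put

$$K_b(x)=x^{\min I}L_{b-\min I}(x)+x^{\max I}\bar L_{\max I-b}(1/x).$$

Then $x^b-K_b$ vanishes doubly at every $x(\zeta_i)$. The exponents of $K_b$ lie in $I$, and its coefficients are $O(\theta)$.

Put $R'=R/(10d^3)$ and $\sigma=4dR'$, and define

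$$\tilde Z=\sum_{b\in J}e^{\sigma b}x^b+E,\qquad E=Z-\sum_{b\in J}e^{\sigma b}K_b.$$

This polynomial has the required values and derivatives. The sum subtracted in $E$ has exponents in $I$. Its coefficients are $O(e^{\sigma d}\theta)=O(e^{-d^2R'})$, so they have absolute value at most $1/2$ for large $R$. Hence all coefficients of $E$ lie in $(0,2]$.

It follows that

$$\tilde Z(e^{-\sigma}X)=\sum_{b\in J}X^b+\sum_{b=1}^d\tilde e_bX^b,\qquad 0<\tilde e_b\le2e^{-\sigma}\le e^{-3dR'}.$$

Thus $\tilde Z$ has type $(J,R')$. □
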